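\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}_q}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\step}[1]{\smallskip\noindent{\em\underline{#1}:}}

\begin{document}

\title{Silence, noise and one more evaluation:\\ a short proof of the capacity of\\ causally jammed multi-path networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang, Kadhe, Bakshi, Jaggi and Sprintson characterized the capacity of parallel links attacked by a causal adversary who reads one fixed set of links and jams another. We give a short, self-contained proof that treats additive and overwrite jamming together. The sender transmits evaluations of a polynomial and afterwards reports its value at one random point. Each bit of the report is sent as either silence or noise, and the receiver reads it by counting zeros. No pairwise hashes or consistency graphs are needed. For arbitrary link capacities we obtain the capacity without feedback, with or without perfect secrecy, and the capacity with passive feedback when secrecy is not required. A second short code gives the secrecy capacity with feedback for unit link capacities. This recovers nine of the ten theorems of Zhang et al.\ as stated. The remaining one, on overwrite jamming with feedback, needs a correction in one parameter range, and we prove the corrected form.
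\end{abstract}

\section{Introduction}

Suppose that Alice reaches Bob over four parallel links. An adversary, Calvin, listens to three of them. He adds signals of his choice to one of these three and, blindly, to the fourth. Half of what Bob receives may be false, so a majority vote is of no use. Calvin is \emph{causal}, however: he acts on each symbol before he sees later ones. It turns out that Alice can then communicate at the rate of two links, just as if Bob had been told which links were jammed. We ask: \emph{how little is needed to prove such a statement?}

The example belongs to the model of Zhang, Kadhe, Bakshi, Jaggi and Sprintson~\cite{ZKBJS}. Among $C$ links, Calvin can read and write $z_{rw}$, only read $z_{ro}$, and only write $z_{wo}$. Writing means either adding to the transmitted symbols or overwriting them. The main result of~\cite{ZKBJS} gives the capacity for both kinds of jamming, with or without secrecy, and with or without passive feedback, which lets Alice see what Bob has received.

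\subsection*{Related work}

\textbf{Reliable communication:} The code in~\cite{ZKBJS} uses \emph{pairwise hashing}. Each link carries a Reed--Solomon symbol, a key, and a hash of every link's symbol, and Bob finds a largest clique of mutually consistent links. Related constructions appear in~\cite{JLHE,DJL,BJ}.

The closest precedent for our proof is due to Nutman and Langberg~\cite{NL}. They observed that a causal jammer is defeated by sending the hash \emph{after} the message, through a code of low rate. By composing two network codes from~\cite{JLKHKME}, they reach rate $C-z$ against $z<C/2$ jammed links. That condition is the right one for overwrite jamming, but it excludes the example above. Yao, Silva, Jaggi and Langberg~\cite{YSJL} send a secret bit as either a zero matrix or a random matrix, and decode it by a rank test. They need the numbers of read and jammed links to sum to less than $C$, which also excludes the example. Selecting from a list by a short hash is a standard device~\cite{Gur,Lan}; for its form as one extra evaluation of a polynomial, see also~\cite{DEEP}. The symmetrization attack in our converse follows~\cite{DJL,ZKBJS}.

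\textbf{Reliable and secret communication:} Random coefficients hide a message as in ramp secret sharing~\cite{Sha,BM}. Hashes need care here, since they depend on the message. The secrecy argument in~\cite[App.~C]{ZKBJS} accounts only for the Reed--Solomon symbols. In the non-causal setting, Sayyari and Langberg~\cite{SL} address this issue with a polynomial hash and a one-time pad; one extra random coefficient plays the role of that pad below. Using fed-back outputs as keys goes back to Ahlswede and Cai~\cite{AC}, and extracting a key with a linear code to Chor et al.~\cite{CGHFRS}. Withdrawing data from links seen to be corrupted, and later reporting them to Bob, is taken from~\cite{ZKBJS}.

\subsection*{Our contributions}

Our contribution is the proof, which combines the ordering of~\cite{NL} with a stripped-down form of the signalling of~\cite{YSJL}. A hash that arrives late need not be secret. On parallel links, the rank test can then be replaced by counting zeros, and this count works up to the exact threshold in both jamming models.

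One code, described by a single polynomial, covers Theorems~1--8 of~\cite{ZKBJS}, with Theorem~8 corrected as explained in Section~\ref{sec:fb}. A second code covers Theorems~9 and~10. Its perfect secrecy follows from one invariant: every input vector before the final report is uniformly distributed. All converses follow from two short lemmas. The only outside fact that we use is polynomial interpolation. The first code has Bob try $\binom{C}{z_{rw}+z_{wo}}$ subsets of links, a number independent of the block length but possibly exponential in $C$. Like the theorems of~\cite{ZKBJS}, ours concern rates and not complexity.

Section~\ref{sec:ideas} illustrates the ideas, Section~\ref{sec:model} gives the model, and Section~\ref{sec:results} states the results. Complete proofs are in Appendices~\ref{app:lemmas}--\ref{app:fbsec}.

\section{Key ideas}\label{sec:ideas}

\subsection{Ideas for achievability}

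\subsubsection{Silence or noise}
An additive jammer can turn zero into noise on any link that he writes. To turn noise into zero, he must also read the link.

\begin{example}\label{ex:bit}
In the four-link network of the introduction, Alice sends the bit $0$ as zero on every link, and the bit $1$ as independent random field elements. In the first case Bob sees at least two zeros. In the second he sees at most one, with high probability over a large field. Counting zeros therefore reveals the bit.
\end{example}

\subsubsection{One more evaluation}
The method of Example~\ref{ex:bit} is slow, but very little has to be sent by it.

\begin{example}
In the same network, let the message be a polynomial $P$ of degree less than $2a$, and send $a$ different evaluations on each link. Each pair of links gives Bob a candidate, and $P$ is among these six. Only now does Alice draw a random point $\rho$ and send $(\rho,P(\rho))$, bit by bit. Calvin can no longer change the candidates, and a wrong one is unlikely to agree with $P$ at $\rho$.
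\end{example}

We call a short closing report of this kind a \emph{postscript}.

\subsubsection{Keys from feedback}
If Alice sends noise, then the outputs that Calvin does not know give her and Bob a common key. A ciphertext made with that key is again noise, so it supplies the next key while it carries the message.

\subsection{Ideas for the converse}

\subsubsection{Counting}
If the outputs of some links are jointly independent of the message, then the other links must have room for all of it.

\subsubsection{Symmetrization}
If Calvin can dictate as many outputs as he leaves untouched, he can run a second copy of Alice, and Bob cannot tell which copy is real. With feedback, Calvin must also know the outputs that this copy would be shown.

\section{Problem Statement}\label{sec:model}

The model is that of~\cite{ZKBJS}. Links $1,\dots,C$ have capacities $0<u_1\le\dots\le u_C$, meaning that link $i$ carries $\lfloor tu_i\rfloor$ bits in the first $t$ time steps. Put
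\[
S(j)=u_1+\dots+u_j,\qquad S(j)=0\ \text{ for } j\le0 .
\]
For unit capacities, $S(j)=j^+=\max\{j,0\}$. Inputs are denoted by $X$ and outputs by $Y$, and a subscript selects links.

\subsection{Encoder and decoder}
Alice holds a uniform message $M\in\cM$ and private coins. With \emph{passive feedback}, her inputs may also depend on the outputs of all earlier steps. Bob's estimate $\hat M$ is a function of $Y$. A code of length $n$ has rate $n^{-1}\log_2|\cM|$.

\subsection{Adversary}
Calvin knows the code and has his own private coins. Before transmission he chooses disjoint sets $Z_{RW},Z_{RO},Z_{WO}$ of sizes $z_{rw},z_{ro},z_{wo}$, whose sum is at most $C$. Alice and Bob know only the sizes. He reads $Z_R=Z_{RW}\cup Z_{RO}$ and jams $Z_W=Z_{RW}\cup Z_{WO}$; these have sizes $z_r$ and $z_w$. His action at each step depends on his coins and on the current and past inputs on $Z_R$.

An \emph{additive} jammer adds bits modulo $2$ on $Z_W$, and an \emph{overwrite} jammer replaces bits on $Z_W$. Either may also let bits pass, so smaller sets are covered. (Our converses never need an overwrite jammer to let bits pass on $Z_{WO}$.)

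Three kinds of links allow us to treat both models at once.
\begin{itemize}
\item The \emph{clean} links are those outside $Z_W$.
\item The \emph{forced} links are those whose outputs Calvin can dictate: $Z_{RW}$ for additive jamming, and $Z_W$ for overwrite jamming.
\item The \emph{hidden} links are those that are neither forced nor in $Z_{RO}$. A hidden link may also be clean.
\end{itemize}
Their numbers are, respectively,
\[
g=C-z_w,\quad
f=\begin{cases}z_{rw}&\text{(additive)}\\ z_w&\text{(overwrite)}\end{cases},\quad
h=C-z_{ro}-f .
\]

\subsection{Reliability and secrecy}
The \emph{capacity} is the supremum of the rates at which $\Pr[\hat M\ne M]$, maximized over attacks, can be made to vanish as the length grows. For the \emph{secrecy capacity}, each code must also satisfy $I(M;X_{Z_R})=0$ under every attack.

\section{Main Results}\label{sec:results}

Each theorem holds for both additive and overwrite jamming. Table~\ref{tab} writes out the results for unit capacities.

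\begin{table*}[t]
\centering
\caption{Capacities for unit-capacity links. An entry is zero when its condition fails.}
\label{tab}
\begin{tabular}{llll}
\toprule
Scenario & Additive jamming & Overwrite jamming & In~\cite{ZKBJS}\\
\midrule
Reliability & $C-z_w$ if $z_{wo}+2z_{rw}<C$ & $C-z_w$ if $2z_w<C$ & Thms.~1, 2\\
Reliability, secrecy & $(C-z_w-z_r)^+$ if $z_{wo}+2z_{rw}<C$ & $(C-z_w-z_r)^+$ if $2z_w<C$ & Thms.~5, 6\\
Reliability, feedback & $C-z_w$ if $z_r<C$ or $2z_w<C$ & $C-z_w$ if $z_{ro}+z_w<C$ or $2z_w<C$ & Thms.~7, 8 (corrected)\\
Reliability, secrecy, feedback & $C-\max\{z_r,z_w\}$ & $C-z_{ro}-z_w$ & Thms.~9, 10\\
\bottomrule
\end{tabular}
\end{table*}

\subsection{Reliability without feedback}

\begin{theorem}\label{thm:rel}
Without feedback, the capacity is $S(g)$ if $g>f$, and $0$ otherwise.
\end{theorem}

The condition $g>f$ is the weak adversary regime of~\cite{ZKBJS}, and $S(g)$ is the total capacity less that of the $z_w$ largest links. So this is Theorems~1--4 of~\cite{ZKBJS}. The same inequality $g>f$ is what makes the count of zeros work, and its failure is what makes symmetrization possible. The proof is in Appendix~\ref{app:rel}.

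\subsection{Reliability and secrecy without feedback}

\begin{theorem}\label{thm:sec}
Without feedback, the secrecy capacity is $S(g-z_r)$ if $g>f$, and $0$ otherwise.
\end{theorem}

For unit capacities this is Theorems~5 and~6 of~\cite{ZKBJS}. The postscript shows Calvin just one more value of the polynomial, and one more random coefficient hides it (Appendix~\ref{app:sec}).

\subsection{Reliability with passive feedback}\label{sec:fb}

\begin{theorem}\label{thm:fb}
With passive feedback, the capacity is $S(g)$ if $g>f$ or $h>0$, and $0$ otherwise.
\end{theorem}

Only the delivery of the postscript changes (Appendix~\ref{app:fb}). For unit capacities this agrees with Theorems~7 and~8 of~\cite{ZKBJS}, except under overwrite jamming with $z_{ro}+z_w=C$ and $0<2z_w<C$. There Theorem~8, in the version we cite, gives $C-2z_w$. That value cannot be right: Alice may ignore the feedback, and Theorem~2 of~\cite{ZKBJS} then already gives $C-z_w$.

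\subsection{Reliability and secrecy with passive feedback}

\begin{theorem}\label{thm:fbsec}
With passive feedback and unit link capacities, the secrecy capacity is $\min\{g,h\}$.
\end{theorem}

This is Theorems~9 and~10 of~\cite{ZKBJS}. The clean links carry ciphertext at rate up to $g$, while the hidden links supply key at rate up to $h$ (Appendix~\ref{app:fbsec}).

\appendices

\section{Auxiliary Lemmas}\label{app:lemmas}

\subsection{Sending a postscript}

Let $n$ be large, $b=\lceil2\log_2n\rceil$ and $q=2^b\ge n^2$. Identify $\F$ with the $b$-bit strings, so that addition is bitwise. A \emph{slot} consists of $\lceil b/u_1\rceil$ consecutive steps, in which each link carries one element of $\F$. Spare bits are always set to zero and ignored. \emph{Noise} means fresh, independent, uniform elements of $\F$.

When analyzing our codes we fix the message and Calvin's coins. The \emph{view} consists of the inputs so far on all links that are not hidden; it includes everything that Calvin has read. The view determines the errors $Y-X$ so far. This is clear for additive jamming. For overwrite jamming it holds because the inputs of all jammed links belong to the view. Hence:

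\begin{itemize}
\item[$(*)$] \emph{If the input of a slot is uniform on $\F^C$ given the earlier view, then, given the view through that slot, its hidden outputs are jointly uniform and its other outputs are fixed.}
\end{itemize}
Indeed, the hidden inputs remain uniform, and the errors and the other inputs are fixed.

\begin{lemma}\label{lem:bit}
Suppose that (i) $g>f$, or that (ii) there is feedback and $g,h\ge1$. Whatever has happened before, Alice can send any string of $\ell$ bits in at most $2\ell$ slots, with error probability at most $\ell C/q$. Her inputs depend only on the string, on fresh coins and, in case (ii), on the earlier view.
\end{lemma}

\begin{proof}
The bits are sent one at a time. Fix everything that precedes the current bit.

(i) For $0$, Alice sends zero on every link; for $1$, she sends noise. Bob decides $0$ exactly when at least $g$ outputs are zero. The clean links ensure that $0$ is decoded correctly. When $1$ is sent, each link that is not forced is clean or hidden, so its output is uniform, by $(*)$. Except with probability at most $C/q$, none of these outputs is zero, which leaves at most $f<g$ zeros.

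(ii) Alice first sends a slot of noise. She and Bob both know the sum $K$ of its outputs. By $(*)$ and $h\ge1$, $K$ is uniform given the view through this slot. In a second slot she sends $K$ on every link for $1$, and zero on every link for $0$. Bob decides $1$ exactly when some output equals $K$. A clean link ensures that $1$ is decoded correctly. When $0$ is sent, the second slot's outputs are determined by the view through the first, so each equals $K$ with probability $1/q$.
\end{proof}

\subsection{Two converse bounds}

Calvin \emph{scrambles} a link by adding, or by writing, fresh uniform bits. In both models, each new output bit on such a link is uniform given the message, Alice's coins and all earlier outputs. So the scrambled outputs are jointly uniform and independent of the message and Alice's coins, even with feedback.

\begin{lemma}\label{lem:count}
If some attack makes $Y_D$ independent of $M$ for a set $D$ of links, then under this attack a code of length $n$ has
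\[
\Pr[\hat M=M]\le 2^{\,n\sum_{i\notin D}u_i}/|\cM| .
\]
Thus vanishing error requires rate at most $\sum_{i\notin D}u_i$.
\end{lemma}

\begin{proof}
Given $Y_D$, the message is still uniform, while $\hat M$ can take at most $2^{n\sum_{i\notin D}u_i}$ values.
\end{proof}

\begin{lemma}\label{lem:sym}
Suppose that $g\le f$, and that either there is no feedback or $h=0$. Then every code with $|\cM|\ge2$ has error probability at least $1/4$ under some attack.
\end{lemma}

\begin{proof}
Since $2g\le g+z_w=C$, there are disjoint sets $A,B$ of $g$ links each. Consider two copies of Alice with independent messages $M_A,M_B$ and independent coins. The first supplies the outputs on $A$, the second supplies those on $B$, and all other outputs are fresh uniform bits. If there is feedback, both copies are shown these outputs.

Calvin can realize this experiment with the real Alice as the first copy. He takes $A$ to be the clean set, places $Z_{RO}$ inside $A$, and includes $B$ among the forced links; this is possible since $z_{ro}\le g\le f$. He runs the second copy himself, dictates its symbols on $B$, and scrambles the links outside $A\cup B$. If there is feedback, then $h=0$, so every link is forced or read-only and he knows all the outputs that his copy needs.

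By symmetry he can also realize the same experiment with the real Alice as the second copy. The error probabilities of the two attacks sum to
\[
\Pr[\hat M\ne M_A]+\Pr[\hat M\ne M_B]\ge\Pr[M_A\ne M_B]\ge\tfrac12 .\qedhere
\]
\end{proof}

\section{Proof for reliability without feedback}\label{app:rel}

\subsection{Achievability for Theorem~\ref{thm:rel}}

Let $g>f$. Put $a_i=\lfloor nu_i/b\rfloor$ and $k=a_1+\dots+a_g$. Assign $a_i$ points of $\F$ to link $i$, all points being distinct. There are enough points for large $n$, since $q\ge n^2$.

\step{Encoder} The message is a polynomial $P$ over $\F$ of degree less than $k$. In the first $n$ steps, each link carries the values of $P$ at its points. Alice then draws a uniform $\rho\in\F$ and sends the postscript $(\rho,P(\rho))$ by Lemma~\ref{lem:bit}.

\step{Decoder} Bob lists every polynomial of degree less than $k$ that matches the received values on some $g$ links. He outputs a listed polynomial that agrees with the postscript (or an arbitrary message if there is none).

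\step{Analysis} Because $a_1\le\dots\le a_C$, any $g$ links have at least $k$ points, so they contribute at most one polynomial. Thus the list has at most $2^C$ members, and the clean links put $P$ on it. By causality, the list is fixed before $\rho$ is drawn. Each wrong member agrees with $P$ at fewer than $k$ points. Adding the chance of a wrong postscript gives
\[
\Pr[\hat M\ne M]\le\frac{2^Ck+2bC}{q}=O(1/n).
\]
The code carries $kb=nS(g)-O(\log n)$ bits in $n+O(\log^2n)$ steps, so its rate tends to $S(g)$.

\subsection{Converse for Theorem~\ref{thm:rel}}

Calvin scrambles links $g+1,\dots,C$. Lemma~\ref{lem:count} bounds the rate by $S(g)$, with or without feedback. If $g\le f$, Lemma~\ref{lem:sym} rules out every positive rate.\qed

\section{Proof for reliability and secrecy without feedback}\label{app:sec}

\subsection{Achievability for Theorem~\ref{thm:sec}}

Let $g>f$ and $d=g-z_r\ge1$; otherwise there is nothing to achieve. Use the code of Appendix~\ref{app:rel} with
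\[
a_i=\lfloor nu_{\min\{i,d\}}/b\rfloor,\qquad k=a_1+\dots+a_g .
\]
Let the lowest $s=z_ra_d+1$ coefficients of $P$ be noise. The other $k-s=a_1+\dots+a_d-1$ coefficients are the message. The error analysis is unchanged, and the rate tends to $S(d)$.

Fix $\rho$, which is independent of the message and the noise coefficients. The links in $Z_R$ and the postscript together contain values of $P$ at no more than $s$ distinct points. By interpolation, a uniform polynomial of degree less than $s$ takes jointly uniform values at these points, and the message only shifts them. So these values and $\rho$ have the same joint law for every message. By Lemma~\ref{lem:bit}(i), everything that Calvin reads is a function of them and of fresh coins. Hence $I(M;X_{Z_R})=0$.

\subsection{Converse for Theorem~\ref{thm:sec}}

The case $g\le f$ follows from Theorem~\ref{thm:rel}. Otherwise let $T$ be the set of links $i$ with $g-z_r<i\le g$. Some attack reads all of $T$, so secrecy makes $X_T$ independent of $M$. Without feedback the law of $(M,X)$ does not depend on the attack, so this remains true when Calvin scrambles links $g+1,\dots,C$. In that case $Y_T=X_T$, and the scrambled outputs are independent of $(M,X)$. Lemma~\ref{lem:count} with $D=T\cup\{g+1,\dots,C\}$ bounds the rate by $S(g-z_r)$.\qed

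\section{Proof for reliability with passive feedback}\label{app:fb}

To prove Theorem~\ref{thm:fb} we may assume $g\ge1$, since Appendix~\ref{app:rel} bounds the rate by $S(g)$ even with feedback. If $g>f$ or $h>0$, then Lemma~\ref{lem:bit} delivers the postscript, and the code of Appendix~\ref{app:rel} achieves $S(g)$. Otherwise Lemma~\ref{lem:sym} applies.\qed

\section{Proof for reliability and secrecy with passive feedback}\label{app:fbsec}

\subsection{Achievability for Theorem~\ref{thm:fbsec}}

Let $r=\min\{g,h\}\ge1$ and $N=\lfloor n/b\rfloor$. Fix an $r\times C$ Vandermonde matrix $V$ over $\F$ with distinct nodes, so that any $r$ of its columns are independent. The message is $m_1,\dots,m_N\in\F^r$, and $m_j=0$ for $j>N$. Write $X^{(t)},Y^{(t)}\in\F^C$ for the input and output of slot $t$.

\step{Encoder} A link \emph{retires} at the end of the first slot in which its output differs from its input. Clean links never retire, so at least $r$ links always remain. A slot $t\ge1$ is \emph{successful} if no link retires in it.

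In slot $0$ Alice sends noise. In slot $t=1,\dots,N+C$ she sends the $r$ entries of
\[
c^{(t)}=m_j+VY^{(t-1)}
\]
on the $r$ lowest-numbered links that have not retired, and noise on all other links. Here $j-1$ is the number of successful slots before $t$. Finally she reports which links retired in slots $0,\dots,N+C$, and when. This postscript has $O(\log n)$ bits and is sent by Lemma~\ref{lem:bit}(ii).

\step{Decoder} The postscript tells Bob which slots were successful and which links carried $c^{(t)}$. In a successful slot $c^{(t)}$ arrives intact, and he subtracts $VY^{(t-1)}$. At most $C$ slots are unsuccessful, so he recovers $m_1,\dots,m_N$. He can err only if the postscript is wrong, which has probability $O((\log n)/q)$. The code carries $rNb$ bits in $n+O(\log^2n)$ steps, so its rate tends to $r$.

\step{Analysis for secrecy} We claim that, for every message and every $t\le N+C$, the input $X^{(t)}$ is uniform on $\F^C$ given the earlier view. This holds for $t=0$. Suppose that it holds for $t-1$, and condition on the view through slot $t-1$. This fixes the errors so far, hence also the retirements, the index $j$, and the links that will carry $c^{(t)}$. By $(*)$, the hidden entries of $Y^{(t-1)}$ are jointly uniform and the others are fixed. The $h\ge r$ hidden columns of $V$ have rank $r$, so $VY^{(t-1)}$ is uniform, and so is $c^{(t)}$. The remaining inputs are noise, which proves the claim.

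Thus the view through slot $N+C$ is uniformly distributed, whatever the message. The postscript is a function of this view. By Lemma~\ref{lem:bit}, all later inputs are functions of this view and of fresh coins. So the whole view has the same law for every message, and $I(M;X_{Z_R})=0$.

\subsection{Converse for Theorem~\ref{thm:fbsec}}

The rate is at most $g$ by Appendix~\ref{app:rel}. Now let Calvin change nothing, except that an overwrite jammer writes zeros on $Z_{WO}$. The outputs of the $C-h$ links that are not hidden then consist of $X_{Z_R}$ and constants. By secrecy they are independent of $M$, so Lemma~\ref{lem:count} bounds the rate by $h$.\qed

\end{document}
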